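# How Small Can the Databases Be? A Square-Root Law for Learning from Disparate Data Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-David, Gehrke and Schuller proposed a model in which many databases sample one labeled distribution, each through an unknown transformation from a known group. To find a rule that is $\epsilon$-optimal up to transformation, their analysis requires more than $\epsilon^{-2}$ entries per database, however many databases there are. We ask how many entries are really needed.

For groups of order at most $N$, we show that the worst-case answer is, up to absolute constants,
$$\min\left\{N,\ \frac1{\sqrt\epsilon}\left(1+\frac{\log N}{\log(1/\epsilon)}\right)\right\}.$$
For any group and any class of finite VC-dimension, $O(\epsilon^{-1/2}\log(1/\epsilon))$ entries suffice, and the exponent is optimal. We also give nearly matching bounds for a limited number of databases.

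## 1. INTRODUCTION

Suppose that a diagnostic rule is to be chosen from the records of many small clinics. The clinics serve the same population, but each uses its own undocumented schema. None has enough records to reveal its schema, or even to evaluate a proposed rule accurately. Can the number of clinics make up for their size?

Ben-David, Gehrke and Schuller [7] formalized this setting. Their learner first uses the pool to select an equivalence class of hypotheses, that is, a rule up to a change of schema. The side lengths of a shifted rectangle are an example. It then fits a member of that class to the database on which predictions are wanted.

Only the first step involves the other databases, and it is the step studied here. The method of [7] is empirical risk minimization (ERM). For a group of $N$ transformations, its guarantee requires on the order of $\epsilon^{-2}\log(1/\epsilon)\log N$ entries from every contributor. We show that the correct power of $1/\epsilon$ is $1/2$.

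### 1.1 Our Model

Let $\mathcal F$ be a group of bijections of a domain $\mathcal X$, which we take to be countable to avoid questions of measurability. Let $\mathbb H\subseteq\{-1,1\}^{\mathcal X}$ be nonempty and closed under $h\mapsto h\circ f$, with VC-dimension at most $d$, where $1\le d<\infty$.

The learner knows $\mathcal F$ and $\mathbb H$ and receives independent databases $D_1,\dots,D_n$. Database $D_i$ has $m$ entries $(f_i(x),y)$, where the pairs $(x,y)$ are drawn i.i.d. from $P$. Both $P$ and the $f_i\in\mathcal F$ are arbitrary and unknown. Write $P_i$ for the law of an entry of $D_i$.

Let $Er^P(h)=P(h(x)\ne y)$ and $[h]=\{h\circ f:f\in\mathcal F\}$. Define
$$Er^P[h]=\inf_{h'\in[h]}Er^P(h'),\qquad \Delta_P(h)=Er^P[h]-\inf_{h'\in\mathbb H}Er^P(h').$$
Neither quantity changes if $P$ is replaced by $P_i$.

We say that $(n,m)$ *suffices for* $\epsilon$ if some learner, for all $P$ and $f_1,\dots,f_n$, outputs an $h$ with $\Delta_P(h)\le\epsilon$ with probability at least $2/3$. Our learners output members of $\mathbb H$. Our lower bounds allow arbitrary outputs and randomization.

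Let $m^*(\mathcal F,\mathbb H,\epsilon)$ be the least $m\ge1$ such that some $(n,m)$ suffices for $\epsilon$. Let $M(N,\epsilon)$ be its supremum over all pairs $(\mathcal F,\mathbb H)$ with $|\mathcal F|\le N$.

### 1.2 Results

Theorem 4.8 determines $M(N,\epsilon)$ up to absolute constants. Theorem 4.9 shows that the exponent $1/2$ holds for arbitrary groups. Theorem 4.10 treats finite groups and limited pools. In its range, the optimal excess error is
$$\frac{\log^2N}{\sqrt m\,L^{3/2}},\qquad L=\min\{m,\log n\},$$
up to a factor $O(\log^2L)$. In contrast, the excess error of ERM can stay at order $m^{-1/2}$ as $n\to\infty$.

Our learners have a common form:

> Use part of the pool to list candidate hypotheses. For each candidate $h$, use the rest to estimate averages of polynomials in the errors of members of $[h]$. Recover $Er^P[h]$ approximately from these averages, and output the best candidate.

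Section 2 gives an example, and Section 3 collects the tools we use. Section 4 proves the general bounds. Section 5 discusses earlier work, and Section 6 concludes. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants that may vary.

## 2. LEARNING ARCS FROM ROTATED DATA SETS

Consider a noisy, circular version of the side-length problem of [7]. Let $p\ge3$ be odd, let $\mathcal X=\mathbb Z_p$, and let $\mathcal F$ be the rotations. Let $\mathbb H$ consist of the rules whose positive set is an arc, possibly empty. This class has VC-dimension at most 3, and choosing $[h]$ means choosing a length.

**Theorem 2.1.** *If $\epsilon<1/(4p^2)$, then $m^*(\mathcal F,\mathbb H,\epsilon)\ge p$.*

Put $u(z)=\cos(2\pi z/p)$. For $t\in\mathbb Z_p$, represented in $\{0,\dots,p-1\}$, put $\beta(t)=|t/p-1/2|$.

**Lemma 2.2.** *For uniform $z\in\mathbb Z_p$, any $t$, and any $h:\mathbb Z_p\to\{-1,1\}$,*
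$$E\big[|u(z)|-h(z)u(z)\big]+E\big[|u(z+t)|+h(z)u(z+t)\big]\ge4\beta(t)^2.$$

PROOF. Let $A=E|u(z)|=1/(p\sin\frac{\pi}{2p})\ge2/\pi$. The left side is at least $2A-E|u(z)-u(z+t)|$. We have
$$|u(z)-u(z+t)|=2\cos(\pi\beta(t))\,|\sin(\pi(2z+t)/p)|.$$
Since $2z+t$ is uniform modulo $p$, the last factor has mean $\frac1p\cot\frac{\pi}{2p}\le A$. The left side is therefore at least $2A(1-\cos\pi\beta(t))$. Finally, $1-\cos\pi\beta\ge4\beta^2$ on $[0,1/2]$. □

PROOF OF THEOREM 2.1. For $\sigma=\pm1$, let $P^\sigma$ have uniform $x$ and $E[y\mid x]=\sigma u(x)$. Both Bayes rules are arcs, and the error of $h$ exceeds the Bayes error by $\frac12E[|u|-\sigma hu]$. The best rotations of any $h$ for $P^+$ and for $P^-$ differ by some $t$. Lemma 2.2 thus gives
$$\Delta_{P^+}(h)+\Delta_{P^-}(h)\ge2\beta(t)^2\ge\frac1{2p^2}>2\epsilon.$$
So a successful learner must distinguish $P^+$ from $P^-$.

Choose the rotations independently and uniformly. Relative to the uniform law, a database then has density
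$$E_g\prod_{l=1}^m\big(1+\sigma y_lu(x_l-g)\big).$$
Every term that depends on $\sigma$ contains an odd number of cosines. It is a combination of the averages $E_ge^{2\pi ivg/p}$ with $v$ odd and $|v|\le m$. These vanish when $m<p$, so the two pools have the same law for every $n$. □

Theorem 4.4 will show that $|\mathcal F|$ entries always suffice, whatever the accuracy. ERM behaves differently, even for a group of order two.

**Proposition 2.3.** *There is a pair with $|\mathcal F|=2$ such that, for each $m$ and a suitable $P$, the class minimizing the average over databases of its least empirical error has excess error $1/(4\sqrt m)$, with probability tending to one as $n\to\infty$.*

PROOF. Let $\mathcal F$ permute two points, and let $\mathbb H$ contain all four rules. Take $x$ uniform and $y$ independent of $x$, with $P(y=1)=\frac12+\frac1{4\sqrt m}$. The better constant rule has error $\frac12-\frac1{4\sqrt m}$.

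The two nonconstant rules form a class of true error $\frac12$. Its least empirical error is $\frac12-|S|/(2m)$, where $S$ is a sum of $m$ independent uniform signs. Hölder's inequality gives $E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}\ge\sqrt{m/3}$. By the law of large numbers, this class is selected with probability tending to one. □

## 3. BACKGROUND

### 3.1 Nets and Compression

The first result combines the net theorem with Sauer's lemma; see [9].

**Theorem 3.1.** *For $0<\eta\le1/2$, let $\ell(\eta)=\lceil C(d/\eta)\log(1/\eta)\rceil$. With probability at least $0.9$, any two members of $\mathbb H$ that agree on $\ell(\eta)$ i.i.d. points disagree on a set of probability at most $\eta$. On $t\ge d$ points, $\mathbb H$ induces at most $(et/d)^d$ labelings.*

Chernikov's proper compression theorem is needed only for Theorem 4.9.

**Theorem 3.2** ([12, Theorem 1.2]). *There is an integer $s=2^{O(d)}$ with the following property. For every nonempty class $H$ of VC-dimension at most $d$, there is a map $R$ that sends a labeled set of at most $s$ points and a string of $s$ bits to a member of $H$. For each $h\in H$ and finite $B\subseteq\mathcal X$, there are $T\subseteq B$ with $|T|\le s$ and a string $\tau$ such that $R(h|_T,\tau)$ agrees with $h$ on $B$.*

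### 3.2 Polynomials

**Theorem 3.3** (Macaulay; see [10, Section 4.2]). *Let $\bigoplus_jV_j$ be a commutative graded algebra with $V_0=\mathbb R$, generated by a finite-dimensional $V_1$. For $j\ge1$ with $V_j\neq0$, write*
$$\dim V_j=\sum_{i=i_0}^j\binom{i+q_i}{i},\qquad i_0\ge1,\quad 0\le q_{i_0}\le\dots\le q_j.$$
*Such an integer representation exists and is unique, and*
$$\dim V_{j+1}\le\sum_{i=i_0}^j\binom{i+1+q_i}{i+1}.$$

The Chebyshev polynomial $T_k$ has leading coefficient $2^{k-1}$ and $k$ zeros in $[-1,1]$. It is bounded by 1 on that interval. For $|x|\ge1$,
$$2|T_k(x)|=\big(|x|+\sqrt{x^2-1}\big)^k+\big(|x|-\sqrt{x^2-1}\big)^k.$$
Consequently, for $\xi\ge0$,
$$|T_k(1-\xi)|\le e^{k\xi},\qquad 2T_k(1+\xi)\ge(1+\sqrt{2\xi})^k.\tag{1}$$

## 4. DATABASE SIZE BOUNDS FOR THE AGNOSTIC SETTING

### 4.1 A General Lower Bound

We extend Section 2 by letting one group element rotate several circles at different speeds.

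**Theorem 4.1.** *There is an absolute $c_0>0$ with the following property. For all integers $1\le r\le k\le m$, there is a pair with $\mathcal F$ cyclic, $|\mathcal F|\le(66k/r)^r$, and VC-dimension at most $3r$, such that if $k=m$ or $n<2^k/3$, then $(n,m)$ does not suffice for any*
$$\epsilon<c_0\sqrt{k/m}\,(r/k)^2.$$

PROOF. Let $B=(4ek/r)^r$ and $\gamma=r/(1100k)$. At most $2^r\binom{k+r}r\le B$ vectors $v\in\mathbb Z^r$ satisfy $\|v\|_1\le k$. In particular, $B>k$. Choose a prime $p\in[3B,6B]$, so that $p\le(66k/r)^r$. We claim that some $a\in\mathbb Z_p^r$ satisfies:

1. $v\cdot a\not\equiv0\pmod p$ whenever $0<\|v\|_1\le k$.
2. $\frac1r\sum_j\beta(a_jg)\ge\gamma$ for every $g\in\mathbb Z_p$.

Choose $a$ uniformly. Condition 1 fails with probability at most $B/p\le1/3$. The values of $\beta$ are odd multiples of $1/(2p)$, each taken at most twice. Hence, for uniform $t$,
$$Ee^{-\beta(t)/\gamma}\le\frac1{p\sinh(1/(2p\gamma))}\le2\gamma.$$
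For $g\ne0$ the $a_jg$ are independent and uniform. By Markov's inequality, condition 2 fails at $g$ with probability at most $(2e\gamma)^r$. It always holds at $g=0$. Since $p(2e\gamma)^r\le6(8e^2/1100)^r<1/3$, the claim follows.

Let $\mathcal X=\{1,\dots,r\}\times\mathbb Z_p$, with $g\in\mathbb Z_p$ acting by $(j,z)\mapsto(j,z+a_jg)$. Let $\mathbb H$ consist of the rules that are an arc on each circle. Put
$$\rho=\sqrt{k/(8m)},\qquad u_g(j,z)=u(z-a_jg).$$
Let $P^\sigma$ have uniform $x$ and $E[y\mid x]=\sigma\rho u_0(x)$. Apply Lemma 2.2 on each circle, followed by condition 2 and convexity. For every $h$, this gives
$$\Delta_{P^+}(h)+\Delta_{P^-}(h)\ge2\rho\min_g\frac1r\sum_j\beta(a_jg)^2\ge2\rho\gamma^2.\tag{2}$$

Choose the $f_i$ independently and uniformly. Relative to the uniform law, a database has density $\Lambda_\sigma=E_g\prod_l(1+\sigma\rho y_lu_g(x_l))$. Define
$$\kappa(g)=E_x[u_0u_g]=\frac1{2r}\sum_j\cos(2\pi a_jg/p).$$
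Products of distinct sets of labels are orthogonal, and $E_x[u_gu_{g'}]=\kappa(g-g')$. Therefore
$$\left\|\frac{\Lambda_+-\Lambda_-}2\right\|_2^2=\sum_{l\text{ odd}}\binom ml\rho^{2l}E_g\kappa(g)^l.$$
For odd $l\le k$, the function $\kappa^l$ is a combination of characters $e^{2\pi i(v\cdot a)g/p}$ with $0<\|v\|_1\le k$. Its mean is zero by condition 1. Since $|\kappa|\le1/2$, the remaining terms total at most
$$\sum_{k<l\le m}\left(\frac{em\rho^2}{2l}\right)^l\le\sum_{k<l\le m}4^{-l}.$$
The total variation distance between the two pools is thus at most $n2^{-k}$, and is zero if $k=m$. By (2), success for $\epsilon<\rho\gamma^2$ requires distance at least $1/3$. We may take $c_0=1/(1100^2\sqrt8)$. □

### 4.2 Finite Groups and Unlimited Pools

The next lemma is the main ingredient of the matching upper bound. It says that low moments of a finite orbit locate its extremes very accurately.

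**Lemma 4.2.** *Let a group of order at most $N$, where $N\ge2$, permute the coordinates of $[0,1]^I$, with $I$ finite. For an integer $w\ge1$, put $r=\lceil\log N/\log(w+1)\rceil$. Suppose every polynomial of degree at most $4wr$ has the same average on two orbits $\Omega,\Omega'$. Then every coordinate function $a$ satisfies*
$$\big|\min_\Omega a-\min_{\Omega'}a\big|<4/w^2.$$

PROOF. Let $V_j$ be the space of restrictions to $\Omega$ of polynomials of degree at most $j$. Put $H_j=\dim V_j\le N$ and $k=wr$.

*Step 1: the dimensions grow slowly beyond degree $k$.* Since $1\in V_1$, Theorem 3.3 applies to $\bigoplus_jV_j$. For $j\ge k$,
$$H_j\le(w+1)^r\le\binom{j+r}{j}.$$
So all the $q_i$ in the representation of $H_j$ are at most $r$. Put
$$t_i=\binom{i+q_i}{i+1}=\frac{q_i}{i+1}\binom{i+q_i}{i},$$
with $t_i=0$ for $i<i_0$. Theorem 3.3 gives $H_{j+1}-H_j\le\sum_it_i$. The sequence $t_i$ is nondecreasing because $q_i$ is. Chebyshev's sum inequality now yields
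$$rH_j\ge\sum_{i=1}^j(i+1)t_i\ge\frac j2\sum_{i=1}^jt_i.$$
Hence $H_{j+1}\le(1+2/w)H_j$ for $j\ge k$, and
$$H_{k+w}\le e^2H_k.\tag{3}$$

*Step 2: a polynomial concentrated near the minimum.* Use the counting inner product on $\Omega$. Let $W_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$, with $W_0=V_0$. Let $Z$ be the indicator of one point minimizing $a$, and let $Z_j$ be its projection onto $W_j$. Every function on a finite set is a polynomial, so $Z=\sum_jZ_j$, with finitely many nonzero terms.

The projection onto $W_j$ commutes with the group, which is transitive on $\Omega$. Its diagonal is therefore constant, and
$$\|Z_j\|^2=\dim W_j/|\Omega|.\tag{4}$$

Put $\phi=a-\min_\Omega a$ and $B_{ij}=\langle Z_i,\phi Z_j\rangle$. The symmetric matrix $B$ is tridiagonal, since $\phi V_j\subseteq V_{j+1}$. Its rows sum to zero, since $\phi Z=0$. As $0\le\phi\le1$ on $\Omega$,
$$|B_{j,j+1}|=|\langle Z_j,(\phi-\tfrac12)Z_{j+1}\rangle|\le\tfrac14\big(\|Z_j\|^2+\|Z_{j+1}\|^2\big).$$

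Let $c_j=1$ for $j\le k$, let $c_j$ decrease linearly to zero at $j=k+w$, and let $c_j=0$ afterwards. Put $F=\sum_jc_jZ_j$. The properties of $B$, together with (4), give
$$\langle F,\phi F\rangle=-\sum_j(c_j-c_{j+1})^2B_{j,j+1}\le\frac{H_{k+w}}{2w^2|\Omega|},\qquad \|F\|^2\ge\frac{H_k}{|\Omega|}.$$
By (3), the ratio $\langle F,\phi F\rangle/\|F\|^2$ is at most $e^2/(2w^2)<4/w^2$.

*Step 3: comparison of the orbits.* Represent $F$ by a polynomial of degree at most $k+w-1$. Both $F^2$ and $aF^2$ have degree at most $4wr$, so
$$\min_{\Omega'}a\le\frac{E_{\Omega'}[aF^2]}{E_{\Omega'}[F^2]}=\frac{E_\Omega[aF^2]}{E_\Omega[F^2]}<\min_\Omega a+\frac4{w^2}.$$
Exchanging the orbits completes the proof. □

**Lemma 4.3.** *If $|\mathcal F|\le N$, then from $\ell=\ell(\eta)$ entries of the pool one can list at most $(eN\ell/d)^d$ hypotheses, one of which has $\Delta_P\le\eta$ with probability at least $0.9$.*

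PROOF. The orbits of the observed points contain at most $N\ell$ points, including the untransformed i.i.d. sample. List one hypothesis for each labeling of these orbits, and apply Theorem 3.1. □

**Theorem 4.4.** *Let $N\ge2$, $0<\epsilon\le1$ and $w=\lceil4/\sqrt\epsilon\rceil$. Then*
$$M(N,\epsilon)\le\min\left\{N,\ 4w\left\lceil\frac{\log N}{\log(w+1)}\right\rceil\right\}.$$

PROOF. Let $m$ be the right side. Form the list of Lemma 4.3 with $\eta=\epsilon/2$. It is enough to estimate $Er^P[h]$ within $\epsilon/4$ for every listed $h$, using fresh databases.

Put $\theta_f=Er^P(h\circ f)$, and let $\mathcal F$ act on $[0,1]^{\mathcal F}$ by $(g\theta)_f=\theta_{fg}$. The minimum of the identity coordinate on the orbit of $\theta$ is $\min_f\theta_f=Er^P[h]$.

Fix $g_1,\dots,g_l\in\mathcal F$ with $l\le m$. From the entries $(x_j,y_j)$ of $D_i$, compute
$$\frac1{|\mathcal F|}\sum_{g\in\mathcal F}\prod_{j=1}^l\mathbf 1\big[h(g_jg(x_j))\ne y_j\big].$$
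Its mean is $|\mathcal F|^{-1}\sum_g\prod_j\theta_{g_jgf_i}$. Whatever $f_i$ is, this equals the orbit average of the monomial $\prod_j\theta_{g_j}$. Thus the finite vector $\mu(\theta)$ of orbit moments of degree at most $m$ has a bounded unbiased estimator from each database.

If $\mu(\theta)=\mu(\theta')$, then $|\min\theta-\min\theta'|<\epsilon/4$. When $m=N$, this holds because the first $|\mathcal F|$ power sums determine the multiset of coordinates. Otherwise it follows from Lemma 4.2. By compactness, there is a $\tau>0$, depending only on $\mathcal F$, $m$ and $\epsilon$, such that $\|\mu(\theta)-\mu(\theta')\|_\infty<\tau$ gives the same conclusion.

By Hoeffding's inequality, a number of databases independent of $P$ estimates all moments of all candidates within $\tau/3$, with probability at least $0.9$. For each candidate, choose a $\theta'\in[0,1]^{\mathcal F}$ that fits its estimates within $\tau/3$, and use $\min\theta'$. □

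### 4.3 Arbitrary Groups and Limited Pools

The preceding argument needs finite orbits and gives no explicit bound on $n$. A second estimator removes both restrictions, at the cost of logarithmic factors.

**Definition 4.5.** An *$(s,K,\eta)$-guesser* for $H$ is a randomized rule mapping $s$ examples to a member of $H$. For every $Q$, when the examples are i.i.d. from $Q$, its output must have error at most $\inf_{h\in H}Er^Q(h)+\eta$ with probability at least $1/K$.

A uniform choice is a $(0,N,\eta)$-guesser for any class of size at most $N$.

**Lemma 4.6.** *For $0<\eta\le1/2$, every nonempty $H\subseteq\mathbb H$ has an $(s,K,\eta)$-guesser with $s=2^{O(d)}$ and $\log K\le2^{O(d)}\log(1/\eta)$.*

PROOF. Take $s$ and $R$ from Theorem 3.2. Mark each observed point uniformly with $+1$, $-1$ or "discard". Choose a uniform string of $s$ bits and apply $R$. If the marks conflict, return a fixed member of $H$.

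Fix $h^*\in H$ within $\eta/2$ of optimal, and let $\ell=\max\{s,\ell(\eta/2)\}$. View the observed points as a uniformly random selection of $s$ positions among $\ell$ i.i.d. points. With probability at least $0.9$, these $\ell$ points satisfy Theorem 3.1.

Given the points, the selection contains a compression set for $h^*$ with probability at least $\ell^{-s}$. The marks and the string are then correct with probability at least $6^{-s}$. In that case the output differs from $h^*$ on mass at most $\eta/2$. So $K=2(6\ell)^s$ works. □

**Lemma 4.7.** *Suppose $[h]$ has an $(s,K,\eta)$-guesser. Let $k,b$ be positive integers with*
$$\left(\frac{\log(16K)}k\right)^2\le\eta\sqrt b\le\frac13,\qquad m\ge s+4kb.$$
*Then, for $0<\delta<1$, $C^k\log(2/(\eta\delta))$ databases yield an estimate in $[\alpha,\alpha+3\eta]$, where $\alpha=Er^P[h]$, with probability at least $1-\delta$.*

PROOF. Fix a threshold $t\in[0,1]$. Run the guesser on the first $s$ entries of $D_i$ to obtain $h'$. Put
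$$a=Er^{P_i}(h'),\qquad \xi=\sqrt b\,(a-t).$$
We always have $a\ge\alpha$. With probability at least $1/K$, we also have $a\le\alpha+\eta$.

Split another $4kb$ entries into disjoint blocks $I_1,J_1,\dots,I_{2k},J_{2k}$ of size $b$. Let $B_l$ indicate an error of $h'$ on entry $l$. Let $z_1,\dots,z_{2k}$ list the zeros of $T_k$, each twice. Define
$$U_j=2\Big(1-z_j-\sum_{l\in I_j}\frac{B_l-t}{\sqrt b}\Big),\qquad U'_j=\prod_{l\in J_j}\Big(1-\frac{B_l-t}{\sqrt b}\Big),\qquad Y=\prod_{j=1}^{2k}U_jU'_j.$$
Given $h'$, the factors are independent, and
$$E[Y\mid h']=4\,T_k(1-\xi)^2\,(1-\xi/b)^{2kb}\ge0.$$
Note that $1-\xi/b\ge0$. We use three consequences.

- If $t\le\alpha$, then $\xi\ge0$, and (1) gives $EY\le4$.
- If $t\ge\alpha+2\eta$, then $\xi\le-\gamma$ with probability at least $1/K$, where $\gamma=\eta\sqrt b$. By (1),
$$EY\ge(1+\sqrt{2\gamma})^{2k}/K\ge e^{k\sqrt\gamma}/K\ge16.$$
- If $t\le\alpha+3\eta$, then $\xi\ge-1$. We have
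$$E[U_j^2\mid h']\le4(2+|\xi|)^2+1\le17e^{|\xi|},$$
$$E[(U_j')^2\mid h']\le\Big(1+\frac{1-2\xi}b\Big)^b\le e^{1-2\xi}.$$
Hence $EY^2\le V:=(17e^4)^{2k}$.

Average $Y$ over batches of $\lceil V\rceil$ databases. When $t\le\alpha+3\eta$, each batch average has variance at most one. It is therefore within 5 of its mean with probability at least $24/25$. Accept $t$ if a majority of $\lceil C\log(2/(\eta\delta))\rceil$ batch averages exceed 10.

Test all multiples of $\eta$ in $[0,1]$ on the same batches. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$: every $t\le\alpha$ is rejected, and the multiple in $[\alpha+2\eta,\alpha+3\eta)$ is accepted if it is at most 1. Output the least accepted threshold, or 1 if there is none. □

### 4.4 Main Results

**Theorem 4.8.** *There is an absolute $\epsilon_0>0$ such that, for all $N\ge2$ and $0<\epsilon\le\epsilon_0$,*
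$$M(N,\epsilon)=\Theta\left(\min\left\{N,\ \frac1{\sqrt\epsilon}\left(1+\frac{\log N}{\log(1/\epsilon)}\right)\right\}\right),$$
*with absolute implied constants.*

PROOF. The upper bound is Theorem 4.4. For the lower bound, take $\epsilon_0=c_0/2$ and $v=\lfloor\sqrt{c_0/(2\epsilon)}\rfloor\ge1$. Then $\epsilon<c_0/v^2$ and $66v\le1/\epsilon$.

If $N\ge66v$, apply Theorem 4.1 with $r=\lfloor\log N/\log(66v)\rfloor\ge1$ and $k=m=rv$. It gives $M(N,\epsilon)>rv$, which has the required order.

If $66\le N<66v$, take $r=1$ and $k=m=\lfloor N/66\rfloor$ to obtain $M(N,\epsilon)\ge N/66$. For $N<66$, the same bound is trivial. □

**Theorem 4.9.** *For every group $\mathcal F$, every $\mathbb H$ of VC-dimension at most $d$, and $0<\epsilon\le\epsilon_0$,*
$$m^*(\mathcal F,\mathbb H,\epsilon)\le2^{O(d)}\,\frac{\log(1/\epsilon)}{\sqrt\epsilon}.$$
*For every $d\ge3$, there is a single such pair, with $\mathcal F\cong\mathbb Z$, for which $m^*\ge cd/\sqrt\epsilon$ for all $\epsilon\le\epsilon_0$.*

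PROOF. Put $\eta=\epsilon/4$ and take $s,K$ from Lemma 4.6. Run the guesser for $\mathbb H$ on $3K$ databases. With probability at least $1-e^{-3}$, some resulting candidate has $\Delta_P\le\eta$.

Each candidate's class also has an $(s,K,\eta)$-guesser. Apply Lemma 4.7 on fresh databases with
$$b=1,\qquad k=\lceil\log(16K)/\sqrt\eta\rceil,\qquad \delta=1/(30K).$$
With probability greater than $2/3$, the candidate with the least estimate has $\Delta_P\le4\eta$. Each database needs $s+4k$ entries.

For the lower bound, let $r=\lfloor d/3\rfloor$. Take the disjoint union of the constructions of Theorem 4.1 with $k=m=rv$, for $v=1,2,\dots$. Let $\mathbb Z$ act on each part through its cyclic quotient, and extend each hypothesis by $-1$ outside its own part. A shattered set must lie in one part, so the VC-dimension is still at most $3r$. Given $\epsilon$, use distributions on the part indexed by the $v$ chosen in the preceding proof. □

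**Theorem 4.10.** *Let $N\ge2$ and $L=\min\{m,\log n\}$, and suppose $L\ge C\log N$.*

1. *If $|\mathcal F|\le N$ and $n\ge(d\log m)^2$, then $(n,m)$ suffices for*
$$\epsilon=C\,\frac{\log^2N}{\sqrt m\,L^{3/2}}.$$
2. *If $N\ge CL$, there is a pair with $|\mathcal F|\le N$ and VC-dimension at most $\log N$ for which $(n,m)$ does not suffice for*
$$\epsilon=c\,\frac{\log^2N}{\sqrt m\,L^{3/2}\log^2L}.$$

PROOF. For part 1, take $k=\lfloor c'L\rfloor$ with a small absolute $c'\le1/4$. The hypothesis on $L$ ensures $k\ge2\log(16N)$. Put
$$b=\lfloor m/(4k)\rfloor\ge m/(8k),\qquad \eta=(\log(16N)/k)^2/\sqrt b.$$
Since $1/\eta\le k^2\sqrt m$, Lemma 4.3 uses $O(dk^2)$ databases. The logarithm of the length of its list is $O(d(k+\log m))$.

Apply Lemma 4.7 to every candidate, with the uniform guesser and total failure probability $0.1$. Altogether this uses at most $C^kd\log m$ databases, which is at most $n$ for small enough $c'$. The selected candidate has $\Delta_P\le4\eta$ with probability at least $0.8$.

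For part 2, apply Theorem 4.1 with
$$k=\min\{m,\lceil\log_2(4n)\rceil\},\qquad r=\lfloor\log N/\log(66k)\rfloor.$$
The hypotheses give $L\le k\le2L$ and $1\le r\le k$. The group has order at most $(66k)^r\le N$, and $3r\le\log N$. Finally, $r\ge c\log N/\log L$. □

## 5. RELATED WORK

The model is due to [7] and was developed further in [8], building on Baxter [6]. These works use uniform convergence, and their agnostic bounds require at least order $\epsilon^{-2}$ examples per source.

Aliakbarpour et al. [1] ask for the least number of examples per task in general metalearning. They obtain sizes independent of $\epsilon$ for realizable problems, while their agnostic bounds again scale as $\epsilon^{-2}$. Alon, Hanneke, Moran and Shalit [2] show that realizable meta-ERM needs either a bounded number of examples per task or at least order $1/\epsilon$. The intermediate exponent found here relies on the feature specific to [7]: every source is a transformed copy of the same distribution.

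Orbit recovery [3] seeks a whole signal up to a group action, using invariant polynomials. The need for degree $p$ to separate orbits of $\mathbb Z_p$ is classical, and it underlies Section 2. Our total variation calculation follows the moment-matching method used for multi-reference alignment [4]. Vandermeulen and Scott [17] identify any mixture of $N$ distributions from groups of $2N-1$ observations, so the term $N$ in Theorem 4.8 is to be expected. The new content is the sharp dependence on accuracy below that threshold. Up to sign, $Er^P[h]$ is a max filter in the sense of [11].

The closest predecessor of Lemma 4.2 is Barvinok's estimate of maxima on orbits by moments [5]. It uses the dimension argument behind (4), and its error is roughly inverse in the degree. Bounding a minimum by a sum-of-squares density is Lasserre's idea [13]. Slot and Laurent [15] obtain an inverse-quadratic rate for it on regular compact sets, with a logarithmic loss. Our cutoff identity is a discrete form of IMS localization [14]. We have not seen these ingredients combined with Macaulay's theorem, which is what produces the sharp dependence on $N$.

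Unbiased estimation of Chebyshev polynomials is a familiar tool in functional estimation; see Wu and Yang [18]. Tian, Kong and Valiant [16] showed that many samples of size $m$ can beat the $m^{-1/2}$ accuracy of plug-in estimates. Our extension to infinite groups rests on Chernikov's theorem [12].

## 6. CONCLUSIONS

When all sources are transformed copies of one distribution, about $\epsilon^{-1/2}$ entries per source suffice to select an $\epsilon$-optimal rule up to schema, and this many are sometimes necessary. In its dependence on $\epsilon$, this is the fourth root of the number needed to evaluate even one rule on one source.

The saving has a price. Theorem 4.10 shows that, in its range, the best accuracy is approached only with exponentially many databases. The database on which predictions are made must also be large enough to fit a member of the selected class.

We have not settled whether the logarithm in Theorem 4.9 is necessary, or whether its factor $2^{O(d)}$ can be made linear in $d$. The factor $\log^2L$ between the two parts of Theorem 4.10 also remains open.

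## 7. REFERENCES

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

[2] Y. Alon, S. Hanneke, S. Moran, and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

[3] A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. Wein. Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 66, 2023.

[4] A. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2, 2020.

[5] A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics*, 2, 2002.

[6] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

[7] S. Ben-David, J. Gehrke, and R. Schuller. A theoretical framework for learning from a pool of disparate data sources. In *KDD*, 2002.

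[8] S. Ben-David and R. Schuller Borbely. A notion of task relatedness yielding provable multiple-task learning guarantees. *Machine Learning*, 73, 2008.

[9] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[10] W. Bruns and J. Herzog. *Cohen–Macaulay Rings*. Cambridge University Press, revised edition, 1998.

[11] J. Cahill, J. Iverson, D. Mixon, and D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

[12] A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.

[13] J. B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. *SIAM Journal on Optimization*, 21, 2011.

[14] B. Simon. Semiclassical analysis of low lying eigenvalues, I. *Annales de l'Institut Henri Poincaré A*, 38, 1983.

[15] L. Slot and M. Laurent. Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization. arXiv:2001.11289, 2020.

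[16] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NIPS*, 2017.

[17] R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

[18] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.
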